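# Distribution by Reconfiguration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the ReCiPe formalism an agent can block a multicast by connecting to its channel. We show that this feature suffices to distribute every finite deterministic specification, up to bisimilarity, over every assignment of senders and receivers to actions. The proviso is that channels may be chosen freely and that any agent may block any channel. No commutation property is required, messages need not have receivers, and the numbers of local states and channels are quasi-polynomial. Under the same proviso, distributed synthesis from linear temporal formulas about actions is decidable for all architectures. We then study how many channels are needed, in the worst case, for specifications with $m$ states. For every fixed architecture this number is $O(1)$, $\Theta(\log m)$ or $2^{\Theta(\sqrt{\log m})}$, and we determine which. The least number for a given architecture and specification is uncomputable, even with two agents.

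**Keywords:** Reconfigurable Interaction, Distributed Synthesis, Asynchronous Automata

## 1 Introduction

The behaviour of a team is easiest to describe globally, by one transition system. To run it, one has to split it among the agents. Zielonka's theorem [18] does this when each action involves a fixed set of agents and actions with disjoint sets commute. In that model commutation is necessary. If one starts from a temporal formula instead, the existence of a distributed implementation is in general undecidable [5, 14].

Abd Alrahman, Perelli and Piterman [1] introduced ReCiPe, where agents connect to and disconnect from channels at run time. They remark that enabling and disabling synchronisations lets agents learn about each other. They also conjecture that control over the dissemination of information may help in distributed synthesis. Later distribution results for reconfigurable agents either require commutation and a tree-like topology [8], or let the algorithm decide who takes part in each interaction [3].

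We show that neither restriction is needed if the channels are left to the construction. An *architecture* prescribes the sender and the permitted receivers of every action. It does not restrict who may block. Our results are threefold.

1. **Every specification can be distributed over every architecture** (Theorem 3). For $n$ agents and a deterministic specification with $m$ states, we use $m\cdot2^{O(\log^2 n)}$ states per agent and $m\cdot2^{O(\log^3 n)}$ channels per action. There are no auxiliary steps. Hence distributed synthesis for formulas about actions reduces to sequential synthesis (Corollary 4).

2. **The number of channels obeys a trichotomy** (Theorem 5). Fix an architecture, and let $\Delta$ be the largest number of actions that share no agent with one action. The worst-case number of channels is $O(1)$ if $\Delta=0$, is $\Theta(\log m)$ if $\Delta=1$, and is $2^{\Theta(\sqrt{\log m})}$ if $\Delta\ge2$. In the last case we determine the exponent asymptotically within a factor of two. The lower bounds allow arbitrarily large local states and messages.

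3. **With a budget on channels, distribution is undecidable** (Theorem 6). This holds for two agents, with the actions given in the input.

These results concern the atomic semantics of [1], where a sender chooses among the unblocked channels in one step. Blocking then transmits information, and the number of channels measures how much. We make no claim that blocking is cheap to implement on a physical network.

## 2 An informal overview

Two robots fetch parts. A third may assemble exactly when the total number of fetched parts is even. No robot is allowed to receive a message.

We give the third robot two channels, *even–even* and *odd–odd*. Each fetching robot remembers the parity of its own count. It connects to the channel whose name misdescribes that parity, and refuses every message on it. An assembly message can now be sent exactly when the total is even. When it is sent, nobody is connected to its channel, so nobody receives it. Lehaut and Piterman use blocking of this kind in an example [10, Example 2.2], and we take it as our starting point.

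In general, a channel name is a statement about the local states, and every agent that can refute the statement blocks the channel. To follow a specification, the last sender stores its current state. The next sender uses a channel that says who the last sender is and what it stores. Older senders hold obsolete copies and do not know it. A tree of bounded tags lets other agents refute these copies.

This takes at least one channel for each state of the specification. To use fewer, we leave the state with a *keeper*, and make public only the short word of actions performed since. The keeper blocks the continuations that are not allowed. Each step also reveals a fragment of the stored state. Once some agent has collected enough fragments, it becomes the keeper. With $k$ fragments, a channel name needs $O(k)$ bits for the word and about $(\log m)/k$ bits for the fragment. Balancing the two gives $\sqrt{\log m}$. A counting argument shows that this order is optimal when $\Delta\ge2$.

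## 3 Transition systems and distributions

We recall the semantics of [1] in terms of local states. Logarithms are to base 2.

A *system* has a set $P$ of $n$ agents, each with finitely many local states and one initial state. There are finitely many *multicast channels* and one broadcast channel $\star$. A message consists of a channel, a data value, a sender and a predicate $\pi$. In a transition, the sender takes a send transition that produces the message, and every other agent behaves in one of three ways.

- **(a)** It is connected to the channel, satisfies $\pi$, and takes a receive transition for the message. We then call it a *receiver*.
- **(b)** It is not connected to the channel and keeps its state.
- **(c)** The channel is $\star$, the agent does not satisfy $\pi$, and it keeps its state.

Whether an agent is connected, and whether it satisfies $\pi$, depend only on its local state. Every agent is always connected to $\star$ and has a receive transition for every broadcast. An agent that is connected to a multicast channel and has no receive transition on it *blocks* that channel.

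**Definition (Architecture).** An architecture consists of the set $P$, a finite nonempty set $\Sigma$ of actions, and, for each action $a$, a set $\mathrm{dom}(a)\subseteq P$ and a sender $\mathrm{snd}(a)\in\mathrm{dom}(a)$. We put
$$I(a)=\{b\in\Sigma:\mathrm{dom}(a)\cap\mathrm{dom}(b)=\emptyset\},\qquad \Delta=\max_a|I(a)|.$$

A *specification* is a finite deterministic transition system $(S,s_0,\delta)$, where $\delta:S\times\Sigma\to S$ is partial. It *allows* a word $w$ if $\delta(s_0,w)$ is defined. Changing topologies fit this setting: use one action for each possible set of receivers, and let the specification say which is available when.

**Definition (Distribution).** A system *follows* an architecture if the data of each message names an action and, in every reachable transition with action $a$, the sender is $\mathrm{snd}(a)$ and all receivers belong to $\mathrm{dom}(a)$. It is a *distribution* of a specification if moreover, after every path from the initial state with action word $w$, the enabled actions are exactly those $a$ for which $wa$ is allowed.

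Since specifications are deterministic, the last condition is strong bisimilarity.

A *local move* for $b$ on a channel $\gamma$ is a send transition of $\mathrm{snd}(b)$ with action $b$ on $\gamma$, together with a behaviour (a), (b) or (c) for each other agent of $\mathrm{dom}(b)$. It reads and changes only the states of $\mathrm{dom}(b)$. The channel $\gamma$ is *open for $b$* if $\gamma=\star$ or no agent outside $\mathrm{dom}(b)$ is connected to $\gamma$.

**Lemma 1.** *Consider a reachable state of a system that follows an architecture. Its transitions with action $b$ are exactly the local moves for $b$ on channels open for $b$, with all agents outside $\mathrm{dom}(b)$ keeping their states.*

*Proof.* An agent outside $\mathrm{dom}(b)$ cannot use (a). So it keeps its state, and if the message is a multicast, it is not connected to the channel. Conversely, a local move on an open multicast channel extends to a transition by (b). A local move on $\star$ also extends to a transition, because every agent can use (a) or (c). As the system follows the architecture, the agents outside $\mathrm{dom}(b)$ use (c). ∎

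## 4 Distributing every specification

We first describe a convenient intermediate model and compile it into ReCiPe.

**Definition (Scheme).** A scheme has a finite set $X$ of *public values*, a finite set $Y$ of *answers*, and a finite set $M_p$ of *memories* for each agent $p$. Each public value designates an agent, called its *keeper*. A configuration consists of a public value $x$ and a memory for each agent. One configuration is initial. An action $a$ is performed as follows.

- A function of $x$, $a$ and the keeper's memory gives an answer $y\in Y$.
- A partial function of $x$, $a$, $y$ and the memories of $\mathrm{dom}(a)$ gives a new public value and new memories for $\mathrm{dom}(a)$. The action is enabled exactly when this update is defined.

A scheme is thus a specification whose states are its configurations.

**Lemma 2.** *Every scheme has a distribution with at most $|\Sigma||X||Y|\cdot2^{O(\log^3n)}$ multicast channels, in which agent $p$ has at most $|X||M_p|\cdot2^{O(\log^2n)}$ states. The receivers of each action $a$ are exactly $\mathrm{dom}(a)\setminus\{\mathrm{snd}(a)\}$.*

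*Proof.* All predicates $\pi$ are true. No broadcast is sent, and receive transitions on $\star$ are idle.

*Channels as tests.* Each channel will belong to one action $a$ and impose one condition on the local state of each agent. The agents of $\mathrm{dom}(a)$ are always connected to it, and their send or receive transitions require their own conditions. An agent outside $\mathrm{dom}(a)$ is connected exactly when its condition fails, and has no receive transition on the channel. So the channel can be used only if all conditions hold. In that case no outside agent blocks it, and the participants are exactly $\mathrm{dom}(a)$.

*Finding the last sender.* Place the agents at the leaves of a binary tree of height $h=\lceil\log n\rceil$ in which every inner node has two children. Identify a node with the set of agents below it. A node $V$ other than the root has a sibling $\bar V$ and a parent $V^+$. Let $\mathrm{last}(V)$ be the agent of $V$ that sent most recently, or the rightmost agent of $V$ if none has sent.

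Besides its memory, agent $p$ stores a value $\mathrm{val}_p\in X$. For each non-root node $V\ni p$ it also stores two numbers $\mathrm{tag}_p(V)$ and $\mathrm{cancel}_p(V)$ in $\{0,\dots,n-1\}$. A number $t$ is *cancelled at $V$* if $\mathrm{cancel}_r(\bar V)=t$ for some $r\in\bar V$. We maintain two invariants.

- **(I1)** The public value is $\mathrm{val}_q$, where $q=\mathrm{last}(P)$.
- **(I2)** If $V$ is not the root and $q=\mathrm{last}(V)$, then $\mathrm{tag}_q(V)$ is cancelled at $V$ if and only if $q\ne\mathrm{last}(V^+)$.

Initially every $\mathrm{val}_p$ is the initial public value and all tags are 0. We set $\mathrm{cancel}_p(V)$ to 0 if $V$ is a right child, and to 1 otherwise. Both invariants hold.

A *certificate* for a node $U$ names an agent $q\in U$ and gives a number $t_V$ for each node $V$ with $q\in V\subsetneq U$. It is *valid* if each $t_V$ equals $\mathrm{tag}_q(V)$ and is not cancelled at $V$. Validity is a conjunction of conditions on single agents.

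The node $U$ has exactly one valid certificate, and it names $\mathrm{last}(U)$. Indeed, if $q=\mathrm{last}(U)$, then $q$ is last in every node between its leaf and $U$, so (I2) shows that none of the tags in question is cancelled. If $q\neq\mathrm{last}(U)$, take the highest node $V$ with $q=\mathrm{last}(V)$. Then $V\subsetneq U$, and $\mathrm{tag}_q(V)$ is cancelled by (I2).

*The channels.* Let $p=\mathrm{snd}(a)$. There is a channel for $a$ for every choice of the following items.

1. A value $x$, an answer $y$ and a certificate for the root. We test that the certificate is valid, that the agent it names stores the value $x$, and that the keeper of $x$ gives the answer $y$ for $x$ and $a$.
2. For each non-root node $V\ni p$, a certificate for $\bar V$ and two numbers $t'_V,t''_V$. We test that the certificate is valid, that the agent $q$ it names has $\mathrm{tag}_q(\bar V)=t'_V$, and that $t''_V$ is not cancelled at $V$.

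All these tests are conjunctions of conditions on single agents. At most $n-1$ numbers are cancelled at a node, so some channel for $a$ passes its tests. Every such channel carries the true public value and the true answer.

The data of the message consists of $a$ and a memory for each agent of $\mathrm{dom}(a)$. Every participant requires that its own entry is correct and that the update of the scheme is defined. It then stores its new memory. The sender also stores the new public value in $\mathrm{val}_p$ and sets
$$\mathrm{cancel}_p(V):=t'_V,\qquad \mathrm{tag}_p(V):=t''_V\qquad\text{for all non-root }V\ni p.$$
Thus $a$ is enabled exactly when the scheme enables it, and it has the same effect.

Invariant (I1) is preserved, since $p$ is now last. For (I2), let $V\ni p$ be a non-root node. The new tag of $p$ is not cancelled at $V$, and $p=\mathrm{last}(V^+)$. The tag of $\mathrm{last}(\bar V)$ is cancelled at $\bar V$ by $p$, and that agent is not last in $V^+$. For a node whose parent does not contain $p$, nothing in (I2) has changed.

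Finally, a channel consists of $a,x,y$ and $O(h^2)$ items with at most $n$ values each. An agent stores a memory, a public value and at most $2h$ numbers. ∎

**Theorem 3.** *Over every architecture with $n$ agents, every specification with $m$ states has a distribution with at most $m\cdot2^{O(\log^2n)}$ states per agent and at most $|\Sigma|\,m\cdot2^{O(\log^3n)}$ multicast channels. It can be constructed effectively.*

*Proof.* Apply Lemma 2 with $X=S$, with singleton sets of answers and memories, and with the update given by $\delta$. ∎

The theorem includes the architectures in which every $\mathrm{dom}(a)$ is a singleton. There, no message is ever received.

We turn to synthesis. An instance consists of an architecture, a set $U\subsetneq\Sigma$ of uncontrollable actions, and an LTL formula $\varphi$ over $\Sigma$. This covers the formulas of the logic LTOL of [1] that refer only to senders and actions. A *solution* is a system, with any finite number of channels, such that:

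- it follows the architecture;
- every reachable state enables all actions of $U$ and at least one other action;
- every infinite path from the initial state satisfies $\varphi$.

**Corollary 4.** *The existence of a solution is decidable in 2EXPTIME, and does not depend on $\mathrm{dom}$ or $\mathrm{snd}$. If a solution exists, one can be constructed.*

*Proof.* Consider the game in which, in every round, a controller picks $c\in\Sigma\setminus U$ and its opponent picks an action of $U\cup\{c\}$. The controller wins if the resulting word satisfies $\varphi$. Such games can be solved in 2EXPTIME, and a winning controller has a computable finite-memory strategy [13].

A solution gives a winning strategy, which follows one path of the system and always picks an enabled action. Conversely, a finite-memory winning strategy is a specification, and Theorem 3 turns it into a solution. ∎

## 5 The number of channels

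Fix an architecture. Let $N(m)$ be the least number such that every specification with at most $m$ states has a distribution with at most $N(m)$ multicast channels. In this section, constants may depend on the architecture.

In a word $b_1\cdots b_r$, position $i$ *feeds* position $j$ if $i<j$ and $\mathrm{dom}(b_i)\cap\mathrm{dom}(b_j)\ne\emptyset$. The *past* of $j$ is the least set that contains $j$ and every position that feeds one of its members. The *weight* of a word is the largest size of a past, or 0 for the empty word.

Let $T_a(k)$ be the set of words over $I(a)$ of weight at most $k$. This set is prefix-closed. Its words have length at most $nk$, because each agent takes part in at most $k$ positions. Put
$$W(k)=\max_a|T_a(k)|,\qquad B(m)=\min_{k\ge1}\ \max\{W(k),\,m^{1/k}\}.$$

**Theorem 5.** *For every fixed architecture, the following hold as $m\to\infty$.*

1. *If $\Delta=0$, then $N(m)=O(1)$.*
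2. *If $\Delta=1$, then $N(m)=\Theta(\log m)$.*
3. *If $\Delta\ge2$, then $B(m)^{1-o(1)}\le N(m)\le O(B(m)^2)$. In particular, $N(m)=2^{\Theta(\sqrt{\log m})}$.*

When $\Delta\ge2$ we have
$$2^k\le W(k)\le(\Delta+1)^{nk}.\tag{1}$$
Hence $\log B(m)=\Theta(\sqrt{\log m})$, so the last assertion follows from the two bounds before it.

*Proof of the upper bounds.* Fix a specification and a number $k\geq 1$. Let $L\ge k$ exceed the length of every word in the sets $T_a(k-1)$. Take a code $C:S\to F^L$ over a finite alphabet $F$, such that any $k$ coordinates of $C(s)$ determine $s$. We choose these parameters at the end.

We define a scheme. Its public values are the pairs $(o,u)$ with $o\in\Sigma$ and $u\in T_o(k-1)$. The keeper of $(o,u)$ is $\mathrm{snd}(o)$. A memory consists of a state of $S$ and a partial function from $\{1,\dots,L\}$ to $F$. We maintain the following invariant.

- The word performed so far is $wu$ for some $w$, and all agents of $\mathrm{dom}(o)$ store $s=\delta(s_0,w)$.
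- Every agent that takes part in $u$ stores exactly the coordinates of $C(s)$ whose indices lie in the past of its last position in $u$. Positions and pasts are taken within $u$.

Initially $u$ is empty, $o$ is arbitrary, and all agents store $s_0$. An action $a$ is performed as follows.

*Case $a\notin I(o)$.* Some agent of $\mathrm{dom}(a)\cap\mathrm{dom}(o)$ supplies $s$, and the answer is not used. The update is defined if and only if $s'=\delta(s,ua)$ is. All agents of $\mathrm{dom}(a)$ store $s'$, and the public value becomes $(a,\varepsilon)$.

*Case $a\in I(o)$.* If $\delta(s,ua)$ is undefined, the keeper answers $\bot$ and the update is undefined. Otherwise it answers with coordinate $|u|+1$ of $C(s)$. Combine this coordinate with those stored by the agents of $\mathrm{dom}(a)$ that took part in $u$. The result consists of exactly the coordinates indexed by the past of the last position of $ua$.

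- If there are at least $k$ of them, they determine $s$, and the update is as in the first case.
- Otherwise $ua\in T_o(k-1)$. The agents of $\mathrm{dom}(a)$ store these coordinates, and the public value becomes $(o,ua)$.

Every case preserves the invariant and enables $a$ exactly when the specification allows $wua$. We have $|X|\le|\Sigma|\,W(k)$ and $|Y|=|F|+1$. By Lemma 2, $O(W(k)\,|F|)$ channels suffice.

If $\Delta=0$, the second case never occurs. A single answer suffices, and $W(k)=1$.

If $\Delta=1$, the words of $T_a(k)$ are powers of one letter and have length at most $k$. Take $L=k=\lceil\log m\rceil$, and let $C$ be a binary numbering of $S$. This gives $O(\log m)$ channels.

If $\Delta\ge2$, take a $k$ that attains $B(m)$, and put $L=nk$. Let $F$ be a field whose size is the least power of two that is at least $\max\{L,m^{1/k}\}$. We use a Reed–Solomon code [15]: assign to the states distinct polynomials of degree less than $k$, and evaluate them at $L$ distinct points. Since $k\le W(k)\le B(m)$, both $W(k)$ and $|F|$ are $O(B(m))$. ∎

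*Proof of the lower bound for $\Delta=1$.* Choose $a$ and $b\in I(a)$, and put $r=\lfloor m/2\rfloor$. Some specification with at most $m$ states allows exactly the words $a^ib^j$ with $j\le i<r$.

Take a distribution of it with $N$ multicast channels, and fix a path for each $a^i$. Let $A_i$ be the set of multicast channels to which some agent of $\mathrm{dom}(a)$ is connected at the end of that path. All other agents are then in their initial states. By Lemma 1, $A_i$ determines which powers of $b$ can follow. So the sets $A_i$ are distinct, and $2^N\ge r$. ∎

*Proof of the lower bound for $\Delta\ge2$.* Write $B=B(m)$ and $N=N(m)$, and let $m$ be large. Let $k$ be least with $W(k)\ge B$. By (1), $k\to\infty$, $k\le\log B+1$ and $W(k)\le m$. Since $W(k-1)<B$, the definition of $B$ gives
$$m^{1/(k-1)}\ge B.\tag{2}$$

*The specifications.* Choose $a$ such that $T=T_a(k)$ has $W(k)$ elements. Let $\Lambda$ be the set of words of $T$ that have no proper extension in $T$. Every word of $T$ is a prefix of one of them, so $|\Lambda|\ge W(k)/(nk+1)$. Put $r=\lfloor m/W(k)\rfloor$.

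For a sequence $E=(E_0,\dots,E_{r-1})$ of subsets of $\Lambda$, consider the language
$$\{a^iu: 0\le i<r,\ u\in T\setminus E_i\}.$$
It is prefix-closed and has at most $m$ words. So it is the language of a specification with at most $m$ states. Fix a distribution of that specification with multicast channels among $1,\dots,N$. We extract from it a short record that determines $E$.

*The record.* Fix a path for each $a^i$, and define $A_i$ as in the previous proof. The first part of the record lists the sets $A_i$, using $rN$ bits.

For every $b\in I(a)$, every channel, and every tuple of local states of $\mathrm{dom}(b)$, fix one local move if there is any. A *marked word* is a word over $I(a)$ with a channel attached to each letter. We execute it from the initial local states using the fixed moves, without checking whether channels are open. It is *feasible* if all the required moves exist.

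The second part of the record states, for every marked word of length at most $k$, whether it is feasible. If it is, the record also states to which channels each agent is connected at its end. This takes at most
$$(nN+1)\sum_{j=0}^k\bigl(|\Sigma|(N+1)\bigr)^j\ \le\ \bigl(c(N+1)\bigr)^{k+1}$$
bits, for a constant $c$.

*Decoding.* Consider a marked word whose actions form a word of $T$. By induction on positions, the move at a position, and whether it exists, depend only on the marked subword formed by its past. This subword has length at most $k$. So the record tells us whether the whole marked word is feasible. It also gives the connections of each agent outside $\mathrm{dom}(a)$ at the end: we look up the past of that agent's last position, or the empty word if it has none.

Given $i<r$ and $u\in T$, we mark $u$ from left to right. At a letter $b$, we choose the first channel that keeps the marked prefix feasible and is open for $b$. Openness is determined by $A_i$ and the connections just computed.

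By Lemma 1, this procedure follows a path of the system that extends the fixed path for $a^i$. It finds a channel exactly when $b$ is enabled in the state reached. Since the system is a distribution, the procedure reaches the end of $u$ if and only if $u\notin E_i$. Hence the record determines $E$.

*Counting.* There are $2^{r|\Lambda|}$ sequences $E$, so
$$r|\Lambda|\le rN+\bigl(c(N+1)\bigr)^{k+1}.$$
If $N\ge|\Lambda|/2$, then $N\ge B/(2nk+2)=B^{1-o(1)}$. Otherwise
$$\bigl(c(N+1)\bigr)^{k+1}\ge\frac{r|\Lambda|}2\ge\frac m{4(nk+1)}.$$
Then $N+1=\Omega(m^{1/(k+1)})$, which by (2) is $\Omega(B^{(k-1)/(k+1)})$. Again $N\ge B^{1-o(1)}$. ∎

For example, let each of $n\ge3$ agents have one action, with no receivers. Then $T_a(k)$ consists of the words over $n-1$ letters in which no letter occurs more than $k$ times. So $\log W(k)=(1+o(1))\,k(n-1)\log(n-1)$ as $k\to\infty$. Therefore $\log N(m)$ lies between $1-o(1)$ and $2+o(1)$ times
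$$\sqrt{(n-1)\log(n-1)\,\log m}.$$

## 6 A budget on channels

Theorem 5 concerns the worst specification of each size. For an individual specification, the optimum cannot be computed.

**Theorem 6.** *Given an architecture with two agents, a specification and a number $N$, it is undecidable whether the specification has a distribution with at most $N$ multicast channels.*

We first show how a specification can use up the budget, so that the choice of a channel carries no additional information.

A *pattern* consists of two complete deterministic finite automata $\mathcal A_p,\mathcal A_q$ over disjoint alphabets $\Gamma_p,\Gamma_q$, and a *rule*. Each automaton reads its own projection of a word over $\Gamma_p\cup\Gamma_q$. The rule determines from their two states which letters are permitted next. A word is *legal* if each of its letters is permitted when it is played.

**Lemma 7.** *From a pattern and a regular language $K$ one can construct an architecture with agents $p,q$, a specification and a number $N$ with the following properties.*

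1. *If two legal words have the same projections and exactly one of them belongs to $K$, there is no distribution with at most $N$ multicast channels.*
2. *If there are two finite automata whose states on the two projections determine whether a legal word belongs to $K$, there is such a distribution.*

*Proof.* A *claim* of agent $r\in\{p,q\}$ is a pair of a state of $\mathcal A_r$ and a letter of $\Gamma_r$. Add dummy claims so that both agents have the same number $N\ge2$ of claims, and number them. Agent $r$ has actions $\mathit{play}_{r,i}$ and $\mathit{test}_{r,i}$ for $1\le i\le N$, all with domain $\{r\}$. There is also an action $\mathit{end}$ with sender $p$ and domain $\{p,q\}$, and an action $\mathit{yes}$ with domain $\{q\}$.

Before $\mathit{end}$, the specification enables the following actions for each agent $r$ that is not *stopped*.

- Every $\mathit{test}_{r,i}$ is enabled. It makes $r$ stopped with number $i$.
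- If the other agent is stopped with number $j$, then $\mathit{play}_{r,i}$ is enabled if and only if $i=j$. It has no effect.
- If the other agent is not stopped, then $\mathit{play}_{r,i}$ is enabled if and only if claim $i$ is a pair $(s,g)$ and the rule permits $g$ for $s$ and the current state of the other automaton. Then $\mathcal A_r$ reads $g$. The play is *honest* if $s$ was the current state of $\mathcal A_r$.
- If $r=p$, then $\mathit{end}$ is enabled.

After $\mathit{end}$, only $\mathit{yes}$ can be enabled. It is enabled if and only if no test occurred, all plays were honest, and the word of played letters belongs to $K$.

For (2), send $\mathit{play}_{r,i}$ on channel $i$. Each agent blocks the channels of those plays that the other must not perform. This set depends only on its own automaton state or stopping number. Send tests and $\mathit{yes}$ as broadcasts with predicate false. Each agent records its own honesty and runs its automaton from the hypothesis. The action $\mathit{end}$ is a broadcast that passes this information from $p$ to $q$, which then decides whether to enable $\mathit{yes}$.

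For (1), suppose there is a distribution with at most $N$ multicast channels. Let $\sigma$ be a local state of $r$ that is reached before any test or $\mathit{end}$. Let $C_i$ be the set of channels on which $\sigma$ has a local move for $\mathit{play}_{r,i}$.

The other agent can perform its test $i$, which leaves $\sigma$ unchanged. Afterwards some channel of $C_i$ is open, and no channel of $C_j$ is open for $j\ne i$. So no $C_j$ contains $\star$, and each $C_i$ contains a channel that lies in no other $C_j$. These $N$ channels exhaust the budget. Hence every $C_i$ is a singleton.

Fix one local move for each such $\sigma$ and each $i$. Whenever $\mathit{play}_{r,i}$ is enabled with $r$ in state $\sigma$, its only channel is open, so the fixed move is possible. Thus every legal word, played honestly, has a path on which the state of each agent depends only on its own projection. The two words in (1) then lead to the same state. But $\mathit{end}\,\mathit{yes}$ is allowed after only one of them, a contradiction. ∎

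*Proof of Theorem 6.* Let $M$ be a deterministic Turing machine with a one-way infinite tape, started on the empty input. Its accepting and rejecting configurations have no successors. No decidable set contains all machines that accept and none that reject. So it suffices to construct a pattern and a language $K$ to which Lemma 7(1) applies if $M$ rejects, and Lemma 7(2) applies if $M$ accepts.

*The pattern.* A *row* is a configuration, padded with blanks and followed by $\#$. The letters of $p$ are the symbols of rows. The letters of $q$ are pairs of such symbols, written as a top and a bottom symbol, and a terminator $\dashv$. Let $e$ be the number of letters played by $p$ minus the number played by $q$, modulo 4. The rule has three phases.

- Before $q$ has played, $p$ may play freely up to and including its first $\#$. Agent $q$ may play a pair if $p$ has played nothing, or if $p$ has played its first $\#$ and $e=2$.
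- From then until $\dashv$ is played, only $q$ may play if $e\in\{0,2\}$, and it may play any letter. Otherwise only $p$ may play. It must play the top symbol of the last pair if $e=3$, and the bottom symbol if $e=1$.
- After $\dashv$, agent $p$ may play freely and $q$ may not play.

The rule uses only finite-state information about each projection.

A word of $q$ is *well formed* if it consists of pairs followed by $\dashv$, with top track $c_0\cdots c_t$ and bottom track $c'_0\cdots c'_t$, where:

- $c_i$ and $c'_i$ are rows of equal length, and $c'_i$ represents the successor of $c_i$;
- $c_0$ is initial and $c'_t$ is rejecting.

This is a regular condition. Let $K$ consist of the words that begin with a letter of $q$ and whose projection to $\Gamma_q$ is well formed.

Consider a legal word with a well-formed projection to $\Gamma_q$, and let $x$ be its projection to $\Gamma_p$. If $q$ plays first, then $e$ alternates between 3 and 0 in the second phase, so $x$ begins with $c_0\cdots c_t$. If $p$ plays first, then $e$ alternates between 1 and 2, so $x$ begins with $c\,c'_0\cdots c'_t$, where $c$ ends with its only $\#$.

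*Suppose $M$ rejects.* Write its computation as rows $c_0,\dots,c_{t+1}$ of a common length congruent to 2 modulo 4. Put $c'_i=c_{i+1}$ and $x=c_0\cdots c_{t+1}$. These projections arise from a legal word in which $q$ plays first, and from one in which $p$ does. Only the former belongs to $K$, so Lemma 7(1) applies.

*Suppose $M$ accepts.* For a word $z$, let $\lambda(z)$ be the largest $j$ such that $z$ begins with rows for the first $j$ configurations of the computation of $M$. The computation is finite, so a finite automaton computes $\lambda$.

For a legal word with a well-formed projection as above, put $\mu=\lambda(c_0\cdots c_t)$. Then $1\le\mu\le t$, because $c_0$ is initial and $c_t$ has a rejecting successor. If $q$ plays first, then $\lambda(x)=\mu$. If $p$ plays first, then either $c$ is not an initial row and $\lambda(x)=0$, or it is and $\lambda(x)\ge\mu+1$.

So a legal word belongs to $K$ if and only if its projection to $\Gamma_q$ is well formed and $\lambda(x)=\mu$. Hence Lemma 7(2) applies. ∎

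## 7 Concluding Remarks

We showed that prescribing senders and receivers places no limit on the finite behaviours that ReCiPe agents can realise, as long as channels and blocking are unrestricted. The limiting resource is the number of channels. For a fixed architecture it is subpolynomial in the size of the specification, and its worst-case growth falls into one of three classes. In particular, excluding an agent from the receivers of a message does not by itself keep the content of that message from it.

**Related works.** ReCiPe and LTOL are due to [1], and their theory is developed further in [2]. For fixed connections, the construction of Genest, Gimbert, Muscholl and Walukiewicz [6] is polynomial in the specification and exponential in the number of agents. Like Zielonka's, it requires commutation. Control of asynchronous automata is undecidable in general [7] and decidable on tree-like architectures [11]. Corollary 4 does not conflict with the undecidability results, since blocking provides information that those models withhold.

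Three works are closest to ours. Lehaut and Piterman [10] introduce reconfigurable asynchronous automata, show by example that a process can constrain a communication without joining it, and compare passive with active communication. Hausmann, Lehaut and Piterman [8] distribute commuting specifications over changing tree-like topologies. They also prescribe the connections, so their theorem is not a special case of ours. Abd Alrahman and Piterman [3] distribute a sequential system up to bisimilarity by pruning unnecessary interactions. There the participants are an output of the construction.

Several of our ingredients have earlier counterparts. Disabling an event by a single veto is familiar from decentralised supervisory control [16]. Using several channels for one action resembles label splitting in Petri net synthesis [4]. Lemma 2 draws on bounded time-stamps [9] and on constructions of multi-writer registers [17]. The counting argument for Theorem 5 follows the style of Miltersen's non-explicit bounds for bit-probe data structures [12].

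**Future works.** The factor of two in the exponent of Theorem 5(3) remains open. Its lower bound is also non-explicit, and it would be useful to have concrete specifications that attain it. We do not know whether Theorem 3 can be made polynomial in both states and channels. Finally, an architecture could also restrict who may block each action. This would interpolate between Zielonka's setting and ours.
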